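# Risk Attitude and the Direction of Path Integral Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In risk sensitive path integral control, the risk parameter affects how hard an agent steers. We ask when it leaves unchanged the line along which the agent steers. We consider controlled Brownian motion in two or more dimensions, with an end cost and no path cost. Suppose that some range of end costs occurs on a set of positive volume which avoids a cone, or has a Gaussian tail in it. We show that the optimal controls for an interval of risk parameters are then parallel at one single time, on a set of states of positive volume, only if the end cost takes at most two values or has planar, cylindrical or spherical symmetry. For bounded end costs with bounded support, two risk parameters suffice. The Gaussian tail is sharp. For every slower rate of decay we construct three-valued end costs without such symmetry for which, at a given time, all agents steer in exactly the same direction in every state.

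## 1 Introduction

Risk sensitive control replaces the expected cost by the expectation of an exponential of the cost [7]. A parameter $\theta$ in the exponent makes the agent risk seeking or risk averse. Path integral control solves a class of non-linear control problems by an expectation over the uncontrolled dynamics [8]. Van den Broek, Wiegerinck and Kappen [3] combined the two. Later work has related this combination to Rényi divergences [6, 9] and extended it to infinite horizons [10].

One observation in [3] is that an agent facing two equal targets, or two equal threats, chooses between its options at a time that does not depend on $\theta$. In those examples the end cost takes two values, and the risk attitude changes only the magnitude of the control. In one dimension the direction of a control is just a sign. In more dimensions it is a field of directions, and one may ask for which end costs agents with different risk attitudes agree on it.

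In this paper we study this question for controlled Brownian motion in dimension $d\ge2$ without path costs. The controls are parallel in two evident cases: the end cost takes at most two values, or it has planar, cylindrical or spherical symmetry. We show that agreement at a single time already forces one of these cases, under either of two assumptions:

- an interval of risk parameters agree, and some range of end costs occupies a set of positive volume with a Gaussian tail in some cone (Theorem 3.1);
- two risk parameters agree, and the end cost is bounded with bounded support (Theorem 4.1).

With any tail heavier than Gaussian, a third kind of end cost appears. Every bounded target can be changed by an arbitrarily small volume, and then split into two parts of different value, so that at a prescribed time all agents steer in the same direction everywhere (Theorem 5.1).

These are statements about two solutions of the heat equation that share their level sets. The closest earlier results that we know concern level sets which stay fixed in time. These force spherical symmetry, as shown by Alessandrini [1] and by Magnanini and Sakaguchi [12]. Allen and Kon [2] recover one-dimensional initial data from the zeros of a derivative of the solution along a sequence of times. These results use infinitely many times. With one time only, the heat equation imposes no local constraint, and we use the growth of entire functions instead. To our knowledge the single time question has not been considered before.

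Section 2 recalls the model and treats agreement over a time interval by a classical argument. Sections 3 and 4 contain the two single time theorems, and section 5 the construction. Section 6 is a discussion.

## 2 RISK SENSITIVE PATH INTEGRAL CONTROL

This section fixes the model. The state $X^u$ in $\mathbb R^d$, $d\ge2$, and the cost are given by

$$dX^u_t=u\,dt+\sigma\,dW_t,\qquad C^u=\phi(X^u_T)+\tfrac12\int_t^T R^2|u|^2\,dt',$$

where $\sigma$ and $R$ are positive scalars and $\phi$ is real and measurable. The agent minimizes $\theta^{-1}\log\mathbb E\exp(\theta C^u)$, or $\mathbb E\,C^u$ if $\theta=0$.

Let $Y$ be a standard Gaussian vector and $P_sf(x)=\mathbb Ef(x+\sqrt s\,Y)$. We put

$$s=\sigma^2(T-t),\qquad \kappa=\theta-\frac1{\sigma^2R^2},\qquad E_\kappa(c)=\frac{e^{\kappa c}-1}{\kappa},$$

with $E_0(c)=c$. The path integral and the optimal control found in [3] are

$$Z_\theta=P_se^{\kappa\phi},\qquad u^*_\theta(t,x)=-\frac{\nabla P_sf_\theta(x)}{R^2Z_\theta(t,x)},\qquad f_\theta=E_\kappa(\phi).\tag{1}$$

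Our results concern the controls (1).

Statements about sets and end costs are understood up to null sets. Vectors are *parallel* if they lie on one line through the origin. We call $\phi$ *two-valued* if it takes at most two values. We call it *symmetric* if it depends only on one linear function of $x$, or only on the distance from $x$ to an affine subspace.

If $\phi$ is two-valued, the $f_\theta$ are increasing affine functions of one another, so the controls are positive multiples of one another. If $\phi$ is symmetric, each $P_sf_\theta$ has the same symmetry, so the controls are parallel. This proves the "if" part of each equivalence below.

By Rolle's theorem, a non-trivial combination of $1,E_{\kappa_1},\dots,E_{\kappa_M}$ with distinct $\kappa_i$ has at most $M$ real zeros. In particular, for $\theta_1\ne\theta_2$,

$$1,\ f_{\theta_1},\ f_{\theta_2}\ \text{ are linearly independent unless $\phi$ is two-valued.}\tag{2}$$

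### 2.1 THE HEAT OPERATOR

When the time is fixed we rescale space so that $s=1$, and write $P=P_1$. The operator $P$ commutes with isometries and is injective on tempered distributions. For bounded $f$, the function $Pf$ is entire on $\mathbb C^d$ and

$$|Pf(x+iy)|\le\|f\|_\infty\,e^{|y|^2/2}.\tag{3}$$

By analyticity, two such functions whose gradients are parallel on a set of positive volume have parallel gradients everywhere.

Conversely, let $h$ be entire with $|h(x+iy)|\le Ce^{\alpha|y|^2/2}$ for some $\alpha<1$. Then

$$Qh(x):=\mathbb E\,h(x+iY)\ \text{ is bounded and continuous, and }\ PQh=h.\tag{4}$$

Indeed, if $Y'$ is an independent copy of $Y$, the law of $Y'+iY$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\mathbb E\,h(x+Y'+iY)=h(x)$.

### 2.2 AGREEMENT OVER A TIME INTERVAL

If two agents agree during a period of time, a standard argument applies. It rests on the theorem of Levi-Civita and Segre [4]: a connected hypersurface of $\mathbb R^d$ with constant principal curvatures is part of a hyperplane, a sphere or a spherical cylinder.

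**Proposition 2.1** *Let $\phi$ be bounded and $\theta_1\ne\theta_2$. The controls $u^*_{\theta_1}$ and $u^*_{\theta_2}$ are parallel on a non-empty open set of pairs $(t,x)$ if and only if $\phi$ is two-valued or symmetric.*

*Proof:* Suppose that the controls are parallel and $\phi$ is not two-valued. Put $U_i=P_sf_{\theta_i}$. Near a point where $\nabla U_1\neq0$ we can write $U_2=G(s,U_1)$, and the heat equation gives

$$G_s=\tfrac12G_{UU}|\nabla U_1|^2.$$

If $G_{UU}\equiv0$, then $U_2$ is a fixed affine function of $U_1$, contrary to (2). So at some time, and on some open set, $|\nabla U_1|$ is a positive function of $U_1$.

Hence there is a connected piece $H$ of a level set, with unit normal $n$, such that

$$\nabla U_1(x+rn(x))=p(r)\,n(x),\qquad x\in H,$$

for small $r$ and a function $p\not\equiv0$. By analyticity this holds for all real $r$, with $p$ analytic. Differentiating along a principal direction $v$, with $dn(v)=-\mu v$, gives $(1-r\mu)\nabla^2U_1\,v=-\mu p(r)v$. So $\mu=0$ or $p(1/\mu)=0$.

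The principal curvatures thus take countably many values, and are constant. Near $H$, and therefore everywhere, $U_1$ is annihilated by the infinitesimal isometries of a hyperplane, sphere or cylinder. Then $f_{\theta_1}$ is symmetric, and so is $\phi$. □

## 3 AGREEMENT AT A SINGLE TIME

From now on the time $t<T$ is fixed. A *cost region* is a set $\{\phi\in B\}$ of positive volume, with $B\subset\mathbb R$ a Borel set. We call a set $S$ *thin* if

$$\int_{S\cap\Gamma}e^{\epsilon|x|^2}dx<\infty$$

for some non-empty open cone $\Gamma$ and some $\epsilon>0$. A set that misses a cone is thin. So a non-constant end cost has a thin cost region if it is convex, or tends to infinity at infinity, or is constant on a cone.

**Theorem 3.1** *Suppose that $\phi$ has a thin cost region. Let $\Theta$ be a non-empty open interval such that $Z_\theta(t,\cdot)$ is finite for $\theta\in\Theta$. The controls $u^*_\theta(t,x)$, $\theta\in\Theta$, are parallel for each $x$ in a set of positive volume if and only if $\phi$ is two-valued or symmetric.*

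The proof takes up the rest of this section.

### 3.1 A COMMON FACTOR

The first lemma is a factorization of the kind introduced by Stein [15]. We include a proof.

**Lemma 3.2** *Let $U_1,U_2$ be entire on $\mathbb C^d$, with $U_1$ non-constant and $dU_1\wedge dU_2=0$. Then $U_i=G_i\circ h$ for an entire function $h$ on $\mathbb C^d$ with $h(0)=0$ and entire functions $G_1,G_2$ on $\mathbb C$.*

*Proof:* Let $\Sigma$ be the set of points $z$ at which the set $\{U_1=U_1(z)\}$ is not a complex manifold. It lies in the critical set of $U_1$, on which $U_1$ is locally constant. So $\Sigma$ is locally the singular set of a single hypersurface. It is therefore analytic of codimension at least two, and its complement is connected and simply connected.

Near $z\notin\Sigma$ we have $U_1=U_1(z)+\zeta^m$ for a local coordinate $\zeta$, unique up to a root of unity. Since $d\zeta\wedge dU_2=0$, the function $U_2$ is a power series in $\zeta$. Let $k$ be the greatest common divisor of $m$ and the exponents occurring in this series. Then $(U_1,U_2)=\gamma(\zeta^k)$, where $\gamma$ is an injective holomorphic map of a disc into $\mathbb C^2$.

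The germ of $\gamma$, up to a change of parameter, is a possibly ramified function element in the sense of Weierstrass. Each connected component of the space of these elements is a Riemann surface. The parameter of $\gamma$ is a chart, and the two coordinates of $\mathbb C^2$ are holomorphic functions on it [17]. Assigning to $z$ its element gives a holomorphic map from $\mathbb C^d\setminus\Sigma$ to one such surface, through which $U_1$ and $U_2$ factor.

This surface carries a non-constant holomorphic function, so its universal cover is the disc or the plane. Let $h$ be a lift of our map to the cover. It extends across $\Sigma$, because $\Sigma$ has codimension at least two. By Liouville's theorem the cover is the plane. We let $G_1,G_2$ be the two coordinates composed with the covering map, and translate so that $h(0)=0$. □

### 3.2 TWO ALTERNATIVES

Write $M(r,g)=\max_{|\zeta|=r}|g(\zeta)|$. We use four classical facts about entire functions of one variable [14, 16, 11].

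- **(E1)** (Pólya) There is $c>0$ such that $M(2r,G\circ h)\ge M(cM(r,h),G)$ whenever $h(0)=0$.
- **(E2)** (Wiman) If $G$ is non-constant of order less than $\frac12$, then $\limsup_{r\to\infty}\min_{|w|=r}|G(w)|=\infty$.
- **(E3)** (Phragmén and Lindelöf) If $g$ is bounded on the sides of a sector of opening $\pi/p$, and $\log^+M(r,g)=o(r^p)$, then $g$ is bounded in the sector.
- **(E4)** If $g\not\equiv0$ has exponential type and is bounded on $\mathbb R$, then $\limsup_{r\to\infty}r^{-1}\log|g(re^{\pm i\varphi})|=\tau_\pm\sin\varphi$ for $0<\varphi<\pi$, with constants $\tau_\pm$. If both are $\le0$, then $g$ is constant.

One consequence of (E3) is the following:

$$\text{if }\log^+M(r,g)=o(r^2)\text{ and }|g(r)|\le Ce^{-\epsilon r^2}\text{ for }r>0,\text{ then }g\equiv0.\tag{5}$$

Indeed, $g(\zeta)g(i\zeta)g(-\zeta)g(-i\zeta)$ tends to zero along the four half-axes. It is bounded in each quadrant, so it vanishes.

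**Lemma 3.3** *Let $f_1,f_2$ be bounded real functions such that $U_i=Pf_i$ have parallel gradients, and let $U_1$ be non-constant. Suppose that for each unit vector $\nu$ in a non-empty open cone there are $C,\epsilon>0$ with $|U_1(r\nu)|\le Ce^{-\epsilon r^2}$ for $r>0$. Then at least one of the following holds.*

*(A) There is a non-constant real polynomial $q$ of degree at most two with $\nabla q$ everywhere parallel to $\nabla U_1$.*

*(B) We have $U_i=G_i\circ h$ with $h$ entire and $G_1,G_2$ polynomials. For some unit vector $\nu$, the function $h(r\nu)$ is non-constant and has a finite limit $w_0$ as $r\to\infty$.*

*Proof:* Take $h,G_1,G_2$ from Lemma 3.2, and put $h_\nu(\zeta)=h(\zeta\nu)$.

*Case 1: $h$ is a polynomial*, of degree $n$. Choose a real unit vector $\nu$ such that $h_\nu$ has degree $n$, with leading coefficient $c$. For large $|\xi|$ there is $\zeta=\xi+O(1)$ with $h_\nu(\zeta)=c\xi^n$. By (3), the non-constant entire function $g(\xi)=G_1(c\xi^n)$ satisfies

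$$|g(\xi)|\le C\exp\big(\tfrac12(|\operatorname{Im}\xi|+C)^2\big).$$

It is invariant under rotation by $2\pi/n$, and so it is bounded on the lines $e^{2\pi ij/n}\mathbb R$.

If $n=3$ or $n\ge5$, these lines cut the plane into sectors of opening less than $\pi/2$. Then (E3) makes $g$ constant. If $n=4$, the function $w\mapsto G_1(cw^2)$ has exponential type and is bounded on $\mathbb R$. Its constants in (E4) satisfy $\tau_\pm\sin\varphi\le\frac12\sin^2(\varphi/2)$. Letting $\varphi\to0$ gives $\tau_\pm\le0$, so $g$ is again constant. Hence $n\le2$.

At a real point where $\nabla U_1\neq0$, the vector $\nabla h$ is a complex multiple of $\nabla U_1$. So (A) holds with $q$ equal to whichever of $\operatorname{Re}h$, $\operatorname{Im}h$ is non-constant on $\mathbb R^d$.

*Case 2: $h$ is not a polynomial.* Infinitely many homogeneous parts of $h$ are non-zero, and each of these vanishes on a null set of real directions. So $h_\nu$ is transcendental for some $\nu$ in the cone. By (E1) and (3),

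$$\log M\big(cM(r,h_\nu),G_i\big)\le2r^2+C.\tag{6}$$

Since $M(r,h_\nu)$ grows faster than every power of $r$, the $G_i$ have order zero.

For $r\geq r_0$ we have $|G_1(h_\nu(r))|<1$. By (E2) there is a circle around $h_\nu(r_0)$ on which $|G_1|>1$, and the curve $h_\nu(r)$, $r\ge r_0$, stays inside it. The limit set of the curve is connected and consists of zeros of $G_1$. So it is a single zero $w_0$.

As this zero has finite multiplicity, $|h_\nu(r)-w_0|\le Ce^{-\epsilon'r^2}$ for some $\epsilon'>0$. By (5) there are $\delta>0$ and $r_n\to\infty$ with $\log M(r_n,h_\nu)\ge\delta r_n^2$. For $R_n=cM(r_n,h_\nu)$, inequality (6) gives $\log M(R_n,G_i)\le C\log R_n$. By Cauchy's estimates the $G_i$ are polynomials, which is (B). □

### 3.3 QUADRIC LEVEL SETS

Alternative (A) gives a differential equation for $f=f_1$. Rotate the coordinates so that $q_i:=\partial_iq=a_ix_i+b_i$. Then $q_i\partial_jU_1=q_j\partial_iU_1$. Since $x_iPf=P(x_if-\partial_if)$ for every tempered distribution $f$, we obtain

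$$(a_i-a_j)\,\partial_i\partial_jf=q_i\partial_jf-q_j\partial_if.$$

Suppose that $a_i\ne a_j$. Choose positive functions $w_i(x_i)$ and $w_j(x_j)$ with

$$\frac{w_i'}{w_i}=-\frac{q_i}{a_i-a_j},\qquad\frac{w_j'}{w_j}=\frac{q_j}{a_i-a_j},$$

and put $w=w_iw_j$. The equation becomes the wave equation

$$\partial_i\partial_j(wf)=f\,\partial_i\partial_jw.\tag{7}$$

**Lemma 3.4** *If (A) holds and $f_1$ is an indicator function, then $q$ is affine, or is an affine function of the squared distance to an affine subspace.*

*Proof:* Let $I=\{i:q_i\not\equiv0\}$. We must show that the $a_i$, $i\in I$, are equal. Suppose that $i,j\in I$ and $a_i\ne a_j$, and let $e_j$ be the $j$th unit vector.

By (7), the $x_i$-derivative of $(wf)(x+e_j)-(wf)(x)$ is locally bounded. So on almost every line parallel to the $x_i$-axis, the function

$$w_j(x_j+1)f(x+e_j)-w_j(x_j)f(x)$$

agrees almost everywhere with a continuous function. It has at most four possible values on the line, so it is constant there.

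Since $q_j$ is a non-zero affine function, $w_j(x_j+1)\ne w_j(x_j)$ for all but at most one $x_j$. The four possible values are then distinct, and the value determines $f(x)$. Thus $\partial_if=0$. It follows that $q_i\partial_lU_1=q_l\partial_iU_1=0$ for every $l$. So $U_1$ is constant, a contradiction. □

### 3.4 PROOF OF THE THEOREM

*Proof of Theorem 3.1:* Let $x$ be a state at which the controls are parallel. Define a vector measure on $\mathbb R$ by $m_x(B)=\nabla P1_{\{\phi\in B\}}(x)$. Then

$$\nabla Z_\theta(t,x)=\int e^{\kappa c}\,m_x(dc).$$

These vectors lie on one line for an interval of $\kappa$. By uniqueness of Laplace transforms, $m_x$ takes its values on that line. Hence the gradients $\nabla P1_S$ of any two cost regions are parallel on a set of positive volume, and therefore everywhere.

Suppose that $\phi$ is not two-valued. Splitting the thin region or its complement, we get a partition of $\mathbb R^d$ into three cost regions $S_0,S_1,S_2$, with $S_1$ thin. Put $f_i=1_{S_i}$. If $\nu$ is a unit vector in the cone $\Gamma$, the ball $B_r$ with centre $r\nu$ and radius $\delta r$ lies in $\Gamma$ for some fixed $\delta\in(0,1)$. So

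$$Pf_1(r\nu)\le\mathbb P(|Y|>\delta r)+|S_1\cap B_r|\le Ce^{-\epsilon'r^2},$$

and Lemma 3.3 applies.

Suppose that (B) holds. The polynomials $1,G_1,G_2$ are linearly independent, so their span contains $F_1,F_2$ with $1\le\deg F_1<\deg F_2$. Put $\alpha=\deg F_1/\deg F_2$. By (3),

$$|F_1(h(x+iy))|\le C\big(1+|F_2(h(x+iy))|\big)^\alpha\le C'e^{\alpha|y|^2/2}.$$

Now $F_1\circ h=Pf$ for a non-constant combination $f$ of $1,f_1,f_2$. By (4), $f$ agrees almost everywhere with a continuous function. This is impossible, since $f$ takes finitely many values.

So (A) holds, with $q$ as in Lemma 3.4. For every cost region $S$, the gradient $\nabla P1_S$ is parallel to $\nabla q$, because $\nabla Pf_1\ne0$ on a dense set. Hence $P1_S$, and with it $S$, is invariant under the connected group of isometries that preserve $q$. Applying this to the sets $\{\phi<c\}$ shows that $\phi$ is symmetric. □

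If $\phi$ takes $M+1$ values, then $M$ distinct risk parameters can replace the interval $\Theta$. By the zero count preceding (2), the functions $1,f_{\theta_1},\dots,f_{\theta_M}$ already span the indicators of all cost regions.

## 4 TARGETS AND THREATS

In this section the targets and threats lie in a bounded set, outside which the end cost is zero. Two agents then suffice, however many values the end cost takes.

**Theorem 4.1** *Let $\phi$ be bounded with bounded support, and let $\theta_1\ne\theta_2$. The controls $u^*_{\theta_1}(t,x)$ and $u^*_{\theta_2}(t,x)$ are parallel for $x$ in a set of positive volume if and only if $\phi$ is two-valued or depends only on the distance to a point.*

By (1) and (2), this follows from a statement about the heat operator alone.

**Proposition 4.2** *Let $f_1,f_2$ be linearly independent bounded real functions with bounded support in $\mathbb R^d$, $d\geq2$. If $\nabla Pf_1$ and $\nabla Pf_2$ are parallel on a set of positive volume, then $f_1$ and $f_2$ are radial about a common point.*

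*Proof:* Each $Pf_i(z)$ is $e^{-z\cdot z/2}$ times a function of exponential type, so Lemma 3.3 applies.

Suppose that (B) holds. Both $G_i$ vanish at $w_0$, and they are linearly independent. So their span contains $F_1,F_2$ that vanish at $w_0$ to finite orders $1\le m_1<m_2$. Write

$$F_i(h(\zeta\nu))=e^{-\zeta^2/2}g_i(\zeta),$$

with $g_i$ of exponential type. For large $r$ we have $|F_2(h(r\nu))|\le C|F_1(h(r\nu))|^{m_2/m_1}$, and so $|g_2(r)|\le Ce^{-\epsilon r^2}$. By (5), $g_2\equiv0$. This is impossible, since $F_2\ne0$ and $h(\zeta\nu)$ is not constant.

So (A) holds. Suppose that $a_i\ne a_j$. By (7), $v=wf_1$ solves $\partial_i\partial_jv=pv$ with $p$ bounded on the support of $v$. Integrating from $-\infty$ in $x_i$ and $x_j$, and iterating, gives $\|v\|_\infty\le C^n\|v\|_\infty/(n!)^2$ for all $n$. Then $f_1=0$, a contradiction.

Thus all $a_i$ have one value $a$. If $a=0$, then $f_1$ is invariant under a line of translations, which is impossible. So $\nabla q=a(x-x_0)$ for some $x_0$. Both $Pf_i$, and hence both $f_i$, are radial about $x_0$. □

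As an example, take one bounded target and one bounded threat that are not both radial about the same point. Then at every time $t<T$, any two agents with different risk parameters steer along different lines in almost every state.

## 5 AGREEMENT WITHOUT SYMMETRY

In this section we show that the weight $e^{\epsilon|x|^2}$ in the definition of a thin set cannot be replaced by any weight $e^{o(|x|^2)}$.

**Theorem 5.1** *Fix $t<T$. Let $\omega\ge0$ be non-decreasing with $\omega(r)=o(r^2)$, let $S$ be a bounded set of positive volume, and let $\epsilon>0$. There are disjoint sets $S_1,S_2$ of positive volume with*

$$|(S_1\cup S_2)\,\triangle\,S|<\epsilon,\qquad\int_{S_1\cup S_2}e^{\omega(|x|)}dx<\infty,$$

*and with the following property. If $\phi=c_11_{S_1}+c_21_{S_2}$ with $c_1,c_2<0$, then for every $x$ the controls $u^*_\theta(t,x)$, $\theta\in\mathbb R$, are positive multiples of one another.*

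Let $c_1\ne c_2$, let $S$ be a cube and let $\epsilon$ be small. Then $\phi$ takes three values, and it is not symmetric. Planar and cylindrical symmetry are excluded because $S_1\cup S_2$ has finite volume. If this set were radial, it would have a mirror plane with any prescribed normal. But for a normal that belongs to no mirror plane of the cube, the volume by which the cube differs from its reflections is bounded below.

The proof starts from a smooth mixture of the three cost levels. We add oscillations until only pure levels remain, keeping the gradients exactly parallel at each step. The last step is the Baire category form of convex integration, as in De Lellis and Székelyhidi [5]. Successive oscillations have also been used to build indicator functions with a small spectrum [13]. The new ingredient is Lemma 5.2.

### 5.1 A CLASS OF ENTIRE FUNCTIONS

Choose a continuous concave $\psi\ge0$ on $[0,\infty)$ with $\psi(r)=o(r)$ and $\psi(r)^2\ge4\omega(r)+r$. It is non-decreasing and subadditive. The weight $\rho(x)=\exp(-\psi(|x|)^2)$ therefore satisfies

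$$\rho(x-x')\le\rho(x)^{1/2}\rho(x')^{-1}.\tag{8}$$

Every positive power of $\rho$ is integrable and decays more slowly than any Gaussian.

Let $\mathcal A_m$ be the space of entire functions $h$ such that, for every $\eta>0$,

$$|h(x+iy)|\le C_\eta\,\rho(x)^me^{\eta|y|^2},$$

and let $\mathcal A_\infty=\bigcap_m\mathcal A_m$. We have $\mathcal A_m\mathcal A_{m'}\subset\mathcal A_{m+m'}$, and $|Qh|\le C\rho^m$ for $h\in\mathcal A_m$.

We need a probability density $\chi\in\mathcal A_\infty$ with $\chi(0)>0$. Since $\psi(r)/r$ decreases to zero, there are $\delta_k>0$ with

$$\sum_k\delta_k^2<\infty,\qquad\sum_{k:\ \delta_k\le1/r}\delta_k^2\ge\psi(r)/r\quad(r\ge1).$$

To get them, take for each integer $n\ge1$ finitely many numbers below $1/(n+1)$ whose squares sum to $\psi(n)/n-\psi(n+1)/(n+1)$.

For real $x,y$ we have $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$. This is at most $\min(e^{2|y|},e^{y^2})$, and at most $e^{-x^2+4y^2}$ if $|x|\le1$. We use the bound $e^{2|y|}$ for finitely many factors and the quadratic bounds for the others, and obtain

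$$\prod_k|\cos(\delta_k(x+iy))|^2\le C_\eta\exp\big(\eta y^2-|x|\psi(|x|)\big).$$

Since $r\psi(r)/\psi(r)^2\to\infty$, a multiple of $\prod_{j\le d}\prod_k\cos^2(\delta_kz_j)$ serves as $\chi$.

Put $\chi_L(x)=L^d\chi(Lx)$ for $L\ge1$. Then $\chi_L\in\mathcal A_\infty$, and $\int\chi_L\rho^{-m}$ is bounded in $L$ for each $m$. By (8), convolution with a Gaussian or with $1_S$ preserves $\mathcal A_\infty$, and convolution with $\rho$ maps $\mathcal A_\infty$ into $\mathcal A_{1/2}$.

### 5.2 ADDING A WAVE PACKET

We call $f=(f_1,f_2)$ *aligned* if $f=Q(G\circ h)$, where

- $h\in\mathcal A_{1/2}$ is real on $\mathbb R^d$, with $\sup_{\mathbb R^d}|h|<1$;
- $G=(G_1,G_2)$ is a pair of real polynomials with $G(0)=0$ and $\frac12<G_i'<2$ on $[-1,1]$.

An aligned pair is continuous and satisfies $|f|\le C\rho^{1/2}$. Since $Pf=G\circ h$, for each $x$ we have

$$\nabla Pf_2(x)=\lambda\nabla Pf_1(x)\quad\text{for some }\lambda\in[\tfrac14,4].\tag{9}$$

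**Lemma 5.2** *Let $f$ be aligned, $v\in\mathbb R^2$, $A(x)=e^{-|x-x_0|^2/\delta^2}$ and $\epsilon>0$. For every $k\in\mathbb R^d$ with $|k|$ large enough, there is an aligned $\tilde f$ with*

$$|\tilde f(x)-f(x)-vA(x)\cos(k\cdot x)|\le\epsilon\rho(x)\quad\text{for all }x.$$

*Proof:* We first make the leading coefficient of $G$ a multiple of $v$. Take $N>\deg G$, so that $N\ge2$, and put $\tilde G(w)=G(w)+\tau vw^N$. As $h^N\in\mathcal A_1$, we can fix $\tau>0$ so small that $\tilde G$ meets the conditions on $G$ and

$$|Q(\tilde G\circ h)-f|\le\epsilon\rho/3.\tag{10}$$

Next we take an approximate $N$th root of the amplitude. We have $PA=2\tau b_0^N$ for a Gaussian function $b_0$, and $|b_0(x+iy)|=b_0(x)e^{\alpha|y|^2/2N}$ with $\alpha=(1+\delta^2/2)^{-1}<1$. The functions $b_L=b_0*\chi_L$ belong to $\mathcal A_\infty$, and converge to $b_0$ locally uniformly on $\mathbb C^d$ as $L\to\infty$. By (8), uniformly in $L$,

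$$|b_L(x+iy)|^N\le C\rho(x)^2e^{\alpha|y|^2/2}.$$

So $\sup_x|b_L^N-b_0^N|(x+iy)/\rho(x)\to0$ for each $y$. By dominated convergence in (4), we can fix $b=b_L$ with

$$|v|\,|2\tau Q(b^N)-A|\le\epsilon\rho/3.\tag{11}$$

Now we modulate. Define functions in $\mathcal A_\infty$ by

$$\beta_\pm(z)=\exp\Big(\frac{-|k|^2/2\pm ik\cdot z}{N}\Big)\,b(z\pm ik).$$

They are complex conjugates on $\mathbb R^d$. Completing the square gives $\beta_\pm^N=P\big(e^{\pm ik\cdot x}Q(b^N)\big)$, and so

$$Q(\beta_+^N+\beta_-^N)=2\cos(k\cdot x)\,Q(b^N).\tag{12}$$

For every $\eta>0$, with a constant independent of $k$,

$$|\beta_\pm(x+iy)|\le C_\eta\,\rho(x)\exp\Big(-\frac{|k|^2}{2N}\mp\frac{k\cdot y}N+\eta|y|^2+\eta|k|^2\Big).\tag{13}$$

In particular $\beta_\pm\to0$ uniformly on $\mathbb R^d$ as $|k|\to\infty$. Put $\tilde h=h+\beta_++\beta_-$. Then $\tilde f=Q(\tilde G\circ\tilde h)$ is aligned for large $|k|$.

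The difference

$$\tilde G\circ\tilde h-\tilde G\circ h-\tau v(\beta_+^N+\beta_-^N)$$

is a combination, with coefficients independent of $k$, of terms $h^j\beta_+^m\beta_-^n$ with $j\leq N$, $1\le m+n\le N$ and $|m-n|<N$. Inserting (13) in the Gaussian integral (4) gives, for small $\eta$,

$$|Q(h^j\beta_+^m\beta_-^n)|\le C_\eta\,\rho\,\exp\Big(|k|^2\Big[\frac{(m-n)^2-N(m+n)}{2N^2}+O(\eta)\Big]\Big).$$

For each of these terms $(m-n)^2<N(m+n)$. So the bracket is negative for small $\eta$, and their total is at most $\epsilon\rho/3$ for large $|k|$. Together with (10), (11) and (12) this proves the lemma. □

### 5.3 FROM MIXTURES TO REGIONS

For a pair $f$ we write $f_0=1-f_1-f_2$. Our starting pair is $(g,g)$, where

$$g=(\tfrac12-\epsilon_0)\,1_S*\chi_L+\tfrac12\epsilon_0\,\rho*\chi.$$

We take $\epsilon_0>0$ so small and $L$ so large that $\int|2g-1_S|<\epsilon$. The pair is aligned, with $h=Pg$ and $G(w)=(w,w)$, and $1-2g\ge\epsilon_0$. Also $g\ge c\rho$ for some $c>0$. This holds because $\rho$ decreases with $|x|$, and for $|x|\ge1$ the set $\{x':|x-x'|\le|x|\}$ has $\chi$-mass bounded below.

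Fix $C_0>\int2g\rho^{-1/4}$. Let $\mathcal X_0$ be the set of aligned pairs with

$$\inf_x\frac{f_i(x)}{\rho(x)}>0\quad(i=0,1,2),\qquad\int(f_1+f_2)\,\rho^{-1/4}<C_0.$$

It contains $(g,g)$ and is bounded in $L^2(\mathbb R^d;\mathbb R^2)$.

**Lemma 5.3** *There is $c_d>0$ with the following property. For $f\in\mathcal X_0$ and distinct $i,j\in\{0,1,2\}$, there are $f^{(m)}\in\mathcal X_0$ that converge weakly to $f$ and satisfy*

$$\liminf_{m\to\infty}\|f^{(m)}-f\|_2^2\ge c_d\int(f_if_j)^2.$$

*Proof:* Let $v\in\mathbb R^2$ be the vector whose addition raises $f_i$ by one and lowers $f_j$ by one. Choose a continuous function $a$ of bounded support with $0\le a\le f_if_j$ and $\int a^2\ge\frac12\int(f_if_j)^2$. For $n\in\mathbb Z^d$ put

$$A_n(x)=c_*\,a(\delta n)\,e^{-|x/\delta-n|^2},\qquad c_*^{-1}=4\sup_x\sum_ne^{-|x-n|^2}.$$

Only finitely many $A_n$ are non-zero.

Let $\delta\to0$. Within distance one of the support of $a$ we have $\sum_nA_n\le a/4+o(1)$ uniformly. Elsewhere $\sum_nA_n/\rho\to0$ uniformly. Moreover, $\sum_n\int A_n^2$ tends to $\int a^2$ times a positive constant that depends only on $d$. So we can fix $\delta$ with

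$$\sum_nA_n\le\tfrac12\min(f_i,f_j),\qquad\tfrac12\sum_n\int A_n^2\ge c_d\int(f_if_j)^2.$$

Apply Lemma 5.2 once for each non-zero $A_n$. This gives an aligned pair that differs by at most $\rho/m$ from

$$f+v\sum_nA_n(x)\cos(k_n\cdot x).$$

We choose the frequencies one after another, so that all $|k_n|$ and all $|k_n\pm k_{n'}|$, $n\ne n'$, exceed $m$. Call this pair $f^{(m)}$.

For large $m$ it satisfies the lower bounds that define $\mathcal X_0$. By the Riemann–Lebesgue lemma it also satisfies the integral bound, it converges weakly to $f$, and $\|f^{(m)}-f\|_2^2\to\frac12|v|^2\sum_n\int A_n^2$. As $|v|\ge1$, the lemma follows. □

*Proof of Theorem 5.1:* Let $\mathcal X$ be the weak closure of $\mathcal X_0$. It is compact and metrizable. Every $f\in\mathcal X$ satisfies $f_0,f_1,f_2\ge0$ and

$$\int(f_1+f_2)\,\rho^{-1/4}\le C_0.\tag{14}$$

It also satisfies (9), because $\nabla Pf_i(x)$ is weakly continuous in $f$.

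The norm is lower semicontinuous on $\mathcal X$. By Baire's theorem its points of continuity are dense. Let $f$ be such a point. Then every sequence in $\mathcal X$ that converges weakly to $f$ converges strongly.

Take $f^{(m)}\in\mathcal X_0$ converging to $f$, and fix $i\neq j$. By Lemma 5.3 and a diagonal choice there are $\tilde f^{(m)}\in\mathcal X_0$, also converging weakly to $f$, with

$$\|\tilde f^{(m)}-f^{(m)}\|_2^2\ge\tfrac12c_d\int\big(f_i^{(m)}f_j^{(m)}\big)^2.$$

The left side tends to zero, so $f_if_j=0$ by Fatou's lemma. As this holds for all $i\ne j$, the functions $f_1,f_2$ are the indicators of disjoint sets $S_1,S_2$.

By (14), integration against a bounded function is continuous on $\mathcal X$. Consider the three quantities

$$\int f_1,\qquad\int f_2,\qquad|S|+\int(f_1+f_2)(1-2\cdot1_S).$$

At $(g,g)$ the first two are positive, and the third equals $\int|2g-1_S|<\epsilon$. We choose the point of continuity $f$ so close to $(g,g)$ that these inequalities persist. For $f$ the three quantities are $|S_1|$, $|S_2|$ and $|(S_1\cup S_2)\triangle S|$. The tail bound follows from (14), since $\rho^{-1/4}\ge e^{\omega(|x|)}$.

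Finally, (1) and (9) give

$$u^*_\theta(t,x)=-\frac{E_\kappa(c_1)+\lambda E_\kappa(c_2)}{R^2Z_\theta(t,x)}\,\nabla P1_{S_1}(x).$$

The scalar factor is positive for every $\theta$, because $E_\kappa(c)<0$ for $c<0$. □

## 6 DISCUSSION

We asked when the risk attitude of an agent leaves its line of steering unchanged. For controlled Brownian motion in $d\ge2$ dimensions without path costs, and a bounded end cost with bounded support, this happens only if the end cost is two-valued or radial. In all other such problems, two agents with different risk parameters steer along different lines in almost every state, at every time. So the control for one risk attitude cannot be obtained from that for another by a scalar gain, even one that depends on time and state.

For unbounded regions the answer depends on their tails. A Gaussian tail in one cone still forces a two-valued or symmetric end cost when an interval of risk parameters agree, and no heavier tail does. The examples of section 5 are tuned to one instant: by Proposition 2.1, the agreement in those without symmetry cannot last over a time interval.

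Several questions remain open. Our construction gives no regularity of the regions. We do not know whether a piecewise continuous end cost without a thin region, for instance a periodic one, can give agreement at a single time without being two-valued or symmetric. We also do not know whether two risk parameters always suffice in Theorem 3.1. Finally, our single time arguments use the Gaussian transition density, and they do not cover non-linear drifts or path costs.
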